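# How Well Can Average Inefficiency Be Estimated in Nonparametric Stochastic Frontier Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic frontier studies routinely report the average inefficiency of an industry. We determine how accurately it can be estimated in the model of Simar, Van Keilegom and Zelenyuk. The frontier, the noise variance and the scale of inefficiency are unknown $\beta$-Hölder functions of $d$ covariates. Inefficiency belongs to a known scale family with finite moments, and its scale may vanish. For normal noise, half-normal or exponential inefficiency and $d<6\beta$, the minimax rate is exactly

$$\Big(\frac{\log n}{n}\Big)^{\beta/(6\beta+d)}(\log n)^{-\frac23\lceil d/(2\beta)\rceil}.$$

The whole scale function can be estimated uniformly at the rate given by the first factor, so averaging over firms gains only a power of $\log n$. This power jumps at $d=2\beta$ and at $d=4\beta$, where the conditional kurtosis supplies information that the skewness does not. With normal noise we obtain the rate for every such family when $d<2r\beta$, where $r\ge3$ is the order of its first nonzero higher cumulant. If the noise is only known to be symmetric with a bounded exponential moment, inefficiency is skewed and $d<6\beta$, the jumps disappear and the second factor is always $(\log n)^{-2/3}$.

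**Key Words:** Stochastic Frontier Analysis, Average Efficiency, Minimax Lower Bounds, Cumulants, Müntz Polynomials.

**JEL Classification:** C13, C14, D24

## 1 The Background and the Model

The stochastic frontier model of Aigner, Lovell and Schmidt (1977) and Meeusen and van den Broeck (1977) splits the gap between observed and maximal output into noise and inefficiency. Kumbhakar et al. (2007) let its parameters be unknown functions of the covariates and estimated them by local likelihood. Simar, Van Keilegom and Zelenyuk (2014, henceforth SVKZ) proposed a simpler method: regress the cubed residuals on the covariates, and take a cube root to recover the scale of inefficiency. The method uses only the symmetry of the noise, and it rests on the view that skewness carries essentially all the information about inefficiency. Parmeter et al. (2024) develop tests in this framework.

We ask how far this approach can be improved when the target is the average inefficiency. We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i\in[0,1]^d$ collects the inputs and the environmental variables, and

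$$Y=m(X)-U+V,\qquad U=\sigma(X)U_0.\tag{1.1}$$

Here $U_0\ge0$ is independent of $(X,V)$ and has a known density $g$ with finite moments of all orders. We write $v(x)=\operatorname{Var}(V\mid X=x)$.

Fix $\beta>0$ and $L\ge2$, and put $\bar\beta=\lceil\beta\rceil$. The Hölder ball $\mathcal H$ consists of the functions whose derivatives of orders $0,\dots,\bar\beta-1$ are bounded by $L$, those of order $\bar\beta-1$ being Hölder with exponent $\beta-\bar\beta+1$ and constant $L$. We assume that $m,\sigma,v\in\mathcal H$, that $\sigma\ge0$, and that $X$ has an unknown density between $1/L$ and $L$. We consider two classes of Data Generating Processes:

- $\mathcal P_N$: given $X=x$, the noise is $N(0,v(x))$.
- $\mathcal P_S$: given $X=x$, the noise is symmetric about zero and $E(e^V\mid X=x)\le e^L$. Its law may otherwise vary freely with $x$.

The target is

$$\theta=E\,\Psi(\sigma(X)),\tag{1.2}$$

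where $\Psi\in C^2[0,L]$ is known and $\Psi'(0)\ne0$. The choice $\Psi(s)=sE(U_0)$ gives the average inefficiency $E(U)$. The choice $\Psi(s)=E(e^{-sU_0})$ gives the average efficiency $E(e^{-U})$.

The difficulty lies in the regions where $\sigma$ is close to zero. Such regions are of practical concern: in the application of SVKZ, the estimated scale is zero for 11 of 57 countries. In the parametric half-normal model the information matrix is singular at $\sigma=0$ and the rate is $n^{-1/6}$ (Lee, 1993; see also Rotnitzky et al., 2000). Zhang (2026) obtains related bounds for parametric panels, and shows that the fourth cumulant takes over when differencing removes the third. We know of no earlier minimax rate for (1.2) with a nonparametric $\sigma$.

Our general strategy comes from the work on nonsmooth functionals of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020). They obtain upper bounds by polynomial approximation and lower bounds from priors with matching moments. In their Gaussian mean models, all powers of the signal up to a certain degree can be used. In (1.1) only certain powers of $\sigma$ can be used, and the main task is to find out which.

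Section 2 gives the minimax rate under normal noise, and Section 3 gives it under symmetric noise. Section 4 works out some examples and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Average Inefficiency under Normal Noise

### 2.1 The minimax rate

Let $\kappa_j$ be the $j$th cumulant of $-U_0$, and let $r$ be the smallest $j\ge3$ with $\kappa_j\ne0$. It exists because the normal law is determined by its moments. We call $j-r$ the *excess* of a nonzero cumulant $\kappa_j$, $j\ge r$. Define

$$\mathcal E=\Big\{e:\ 0\le e<\frac d{2\beta},\ e\text{ is a sum of excesses, repetitions allowed}\Big\},\qquad J=\#\mathcal E,\tag{2.1}$$

$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2r\beta+d)},\qquad \psi_n=\rho_n(\log n)^{-2J/r}.\tag{2.2}$$

If $d<2r\beta$, then $0\in\mathcal E\subset\{0,\dots,r-1\}$.

**Theorem 1.** *Let $d<2r\beta$. There are constants $0<c<C<\infty$, depending only on $(d,\beta,L,g,\Psi)$, such that for all large $n$*

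$$c\,\psi_n\le\inf_{\hat\theta}\sup_{\mathcal P_N}E|\hat\theta-\theta|\le C\,\psi_n.$$

*The lower bound holds even if it is known that $X$ is uniform, $E(Y\mid X)=0$ and $\operatorname{Var}(Y\mid X)=1$.*

Lemma A.4 shows that the function $\sigma$ can be estimated in supremum norm at the rate $\rho_n$. Its average is therefore easier than the whole function by a factor of at most $(\log n)^2$ relative to this bound. Even the singular parametric rate $n^{-1/(2r)}$ is out of reach.

**Remark 2.1.** *The lower bound does not require the whole industry to be nearly efficient. The perturbations in its proof can be confined to a fixed dyadic subcube, which changes only the constants. It does require that $\sigma$ can approach zero on some region, so it does not conflict with the limit theorems of SVKZ at a fixed point where $\sigma>0$.*

### 2.2 The role of the higher cumulants

The following informal account is a guide to the proof. Divide $[0,1]^d$ into cubes of side $h\approx\rho_n^{1/\beta}$, and suppose that $\sigma$ is of order $\rho_n$. The first two conditional cumulants of $Y$ are confounded with $m$ and $v$. The cumulant of order $r+e$ equals $\kappa_{r+e}\sigma^{r+e}$. Within one cube it is measured with a signal-to-noise ratio of about $\rho_n^e$, so locally only the cumulant of order $r$ matters.

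Now multiply several local cumulants with total excess $e$, and average over the $h^{-d}$ cubes. This estimates the average of a power $\sigma^k$ with $k\equiv e\pmod r$, and the ratio becomes about

$$\rho_n^{\,e}h^{-d/2}=\rho_n^{\,e-d/(2\beta)}.$$

The usable powers are thus those with $k\bmod r\in\mathcal E$, up to a degree $K$ of order $\log n$. They have density $J/r$ among the integers. With these powers, the function $a\mapsto a$ can be approximated on $[0,1]$ to within $K^{-2J/r}$, and no better. This gives the second factor in (2.2).

## 3 Robust Estimation under Symmetric Noise

The higher cumulants help in Theorem 1 because normal noise contributes nothing to them. The third-moment estimator of SVKZ does not need normality, so it is natural to drop that assumption.

**Theorem 2.** *Let $\kappa_3\ne0$ and $d<6\beta$. Then, with constants as in Theorem 1,*

$$\inf_{\hat\theta}\sup_{\mathcal P_S}E|\hat\theta-\theta|\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(6\beta+d)}(\log n)^{-2/3}.$$

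*This rate is attained by an estimator that uses only the first three conditional moments of $Y$.*

Symmetric noise can absorb the fourth cumulant of inefficiency, but not the fifth. By (2.1), one might expect the fifth to help when $d>4\beta$. In exactly that range, however, the frontier can oscillate enough between neighboring observations to cancel it, by moving together with the kurtosis of the noise.

In terms of minimax rates for $\theta$, and for $d<6\beta$, this settles when skewness is enough. It is always enough under symmetric noise. Under normal noise with $\kappa_3\kappa_4\ne0$, it gives the optimal rate if $d\le2\beta$, and the rate of Theorem 2 can be beaten if $d>2\beta$.

## 4 Examples

For the half-normal, $\kappa_3=-\sqrt{2/\pi}\,(4/\pi-1)$ and $\kappa_4=8(\pi-3)/\pi^2$. For the exponential and the gamma, all cumulants are nonzero. In these cases $r=3$ and $1$ is an excess, so $J=\lceil d/(2\beta)\rceil$. With the usual smoothness $\beta=2$, the minimax rate is $(\log n/n)^{2/(12+d)}$ times the following factor.

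| Number of covariates | Normal noise | Symmetric noise |
|---|---|---|
| $1\le d\le4$ | $(\log n)^{-2/3}$ | $(\log n)^{-2/3}$ |
| $5\le d\le8$ | $(\log n)^{-4/3}$ | $(\log n)^{-2/3}$ |
| $9\le d\le11$ | $(\log n)^{-2}$ | $(\log n)^{-2/3}$ |

With one covariate, as in the application of SVKZ, the rate is $n^{-2/13}(\log n)^{-20/39}$.

Theorem 1 also covers families with no skewness, where the third-moment method is unavailable. If $U_0$ is uniform, then $r=4$ and the excesses are the even numbers. The rate is $(\log n/n)^{\beta/(8\beta+d)}(\log n)^{-J/2}$, with $J=1$ for $d\le4\beta$ and $J=2$ for $4\beta<d<8\beta$.

## 5 Conclusions

When some firms may be nearly efficient, average inefficiency suffers from the curse of dimensionality almost as much as the inefficiency function itself. Its exact minimax rate under normal noise depends on which cumulants of inefficiency vanish. Under unspecified symmetric noise and skewed inefficiency, only the third cumulant matters.

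Our estimators use $\beta$ and $L$. They serve to show that the lower bounds are sharp, and we make no claim about their finite-sample behavior. Adaptation to $\beta$, and the range $d\ge2r\beta$, remain open.

## A Appendix: Technical Details

Throughout, $n$ is large, $\rho=\rho_n$, and $c,C$ are positive constants depending only on $(d,\beta,L,g,\Psi)$. Let $h$ be the largest power of $1/2$ with $h^\beta\le\rho$. We partition $[0,1]^d$ into *cubes* $Q$ of side $h$, with centers $x_Q$. Since $d<2r\beta$,

$$nh^d\rho^{2r}\asymp\log n,\qquad n\rho^{4r}\to0.\tag{A.1}$$

Since $J\le r$, any term of order $\rho n^{-c}$ is $o(\psi_n)$.

### A.1 Müntz polynomials

For fixed $k_0\ge3$ and large $K$, let

$$\Lambda=\Lambda(k_0,K)=\{k:\ k_0\le k\le K,\ k\bmod r\in\mathcal E\},\qquad B(z)=\prod_{k\in\Lambda}\frac{k-z}{k+z},\qquad\delta=B(1).$$

Uniformly in $1\le y\le K$,

$$\sum_{k\in\Lambda,\,k\ge y}\frac1k=\frac Jr\log\frac Ky+O(1),\qquad\text{and hence}\quad\delta\asymp K^{-2J/r}.\tag{A.2}$$

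The error bound in part (i) below and the use of the Blaschke product $B$ are classical (Newman, 1974; DeVore and Lorentz, 1993, Chapter 11). We give a proof because we also need the size of the coefficients and the concentration of the dual measure near zero.

**Lemma A.1.** *(i) There is a polynomial $P_K(a)=\sum_{k\in\Lambda}c_ka^k$ with $|c_k|\le9^K$ and $|a-P_K(a)|\le\delta$ on $[0,1]$.*

*(ii) There is a signed measure $\nu$ on $(0,1]$, of total variation $\|\nu\|\le1$, such that*

$$\int a^k\,d\nu=0\ \ (k\in\Lambda\cup\{0\}),\qquad\int a\,d\nu\ge c\delta,\qquad\int a^j\,d|\nu|\le C\delta^j\ \ (1\le j\le2r^2).$$

*Proof.* (i) For $0<a\le1$ consider

$$\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{2\delta\,a^z}{B(z)(1-z^2)}\,dz.$$

Its modulus is at most $\delta$, because $|B|=1$ on the imaginary axis. Closing the contour to the right shows that it equals $a-\sum_{k\in\Lambda}c_ka^k$, where

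$$|c_k|=\frac{4k\delta}{k^2-1}\prod_{k'\in\Lambda\setminus\{k\}}\frac{k+k'}{|k-k'|}\le\frac{2k}{k^2-1}\,\frac{(K+k)!}{k!\,k!\,(K-k)!}\le9^K.$$

The first inequality extends the product to all $k'\in\{1,\dots,K\}\setminus\{k\}$.

(ii) Let $p=2r^2+1$ and $F(z)=zB(z)(z+2)^{-2p-3}$. This rational function vanishes at infinity and has its poles in $\operatorname{Re}z\le-2$. By partial fractions, $F(z)=\int_0^1a^z\tilde F(a)\,da/a$ for $\operatorname{Re}z>-2$, with $\tilde F$ real.

On $\operatorname{Re}z=-1$ we have $|B(z)|\le1/\delta$, factor by factor. On $\operatorname{Re}z=p$ every factor has modulus at most one, and

$$\Big|\frac{k-z}{k+z}\Big|^2=1-\frac{4pk}{|k+z|^2}\le\exp\Big\{-4p\Big(\frac1k-\frac{2|z|}{k^2}\Big)\Big\}.$$

Using this for $k\ge|z|$, together with (A.2), gives $|B(z)|\le C(|z|/K)^{2pJ/r}\le C|z|^{2p}\delta^p$. The same bound is trivial if $|z|>K$.

Mellin inversion on these two lines yields $|\tilde F(a)|\le C\min\{a/\delta,(\delta/a)^p\}$. Take $d\nu=c\tilde F(a)\,da/a$ with $c$ small. The claims follow, since $F$ vanishes on $\Lambda\cup\{0\}$ and $F(1)=3^{-2p-3}\delta$. ∎

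### A.2 Lower bound in a polynomial model

Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. For $j\ge1$, let $j!\,q_j$ be the monic orthogonal polynomial of degree $j$ for the weight $\varphi$ on $[-\log n,\log n]$, extended by zero outside this interval. For fixed $j$,

$$\int q_j\varphi=0,\qquad\int q_j^2\varphi\le C,\qquad|q_j|\le C(\log n)^j.$$

The truncated normal moments converge faster than any power of $1/n$, and hence so does $\int|q_j-\mathrm{He}_j/j!|\,\varphi$ to zero.

In the *polynomial model*, $X$ is uniform and $Y$ given $X=x$ has density $\varphi\,\ell_{\sigma(x)}$, where

$$\ell_s=1+\sum_{j=r}^{2r-1}\kappa_js^jq_j.\tag{A.3}$$

Note that $\ell_s\ge1/2$ for $0\le s\le\rho$. In this subsection $\kappa_r\ne0,\kappa_{r+1},\dots,\kappa_{2r-1}$ may be any fixed numbers. They determine $\mathcal E$, $J$ and $\psi_n$ through (2.1) and (2.2).

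Fix $c_1\in(0,1]$ and a nonzero smooth function $0\le\chi_0\le1$ supported in $(-1/2,1/2)^d$. We use the scale functions

$$\sigma(x)=c_1h^\beta\sum_Qa_Q\,\chi_0\big((x-x_Q)/h\big),\qquad a_Q\in[0,1].\tag{A.4}$$

**Lemma A.2.** *There are two priors on the functions (A.4) with the following properties. The prior means of $\theta$ differ by at least $c\psi_n$, and its prior variances are $o(\psi_n^2)$. In the polynomial model, the total variation distance between the two marginal laws of the sample tends to zero.*

*Proof.* Take $\nu$ from Lemma A.1 with $k_0=r$ and $K=\lceil C'\log n\rceil$, where $C'$ is chosen below. Let the $a_Q$ be i.i.d. with law $\pi_+$ or $\pi_-$, where $\pi_\pm$ is the positive or negative part of $\nu$ plus an atom of mass $1-\|\nu\|/2$ at zero. We have

$$\theta=\Psi(0)+\Psi'(0)\,c_1h^{\beta+d}\Big(\int\chi_0\Big)\sum_Qa_Q+O(\rho^2).$$

So the prior means differ by at least $c\rho\delta\asymp\psi_n$, and the variances are $O(\rho^2h^d+\rho^4)$.

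Condition on the design. With probability tending to one, every cube contains at most $2nh^d\le C\rho^{-2r}\log n$ points. Fix a cube and write $\sigma(X_i)=as_i$ for its points, where $a=a_Q$ and $0\le s_i\le\rho$. Let $E_a$ denote expectation given $a$. The likelihood ratio of the cube with respect to $a=0$ is the polynomial

$$\mathcal L(a)=\prod_i\ell_{as_i}(Y_i)=1+\sum_{k\ge r}T_ka^k.$$

*High powers.* For complex $|a|=2$ we have $E_0|\mathcal L(a)|^2\le\prod_i(1+C\rho^{2r})\le n^C$. Cauchy's formula gives $E_0T_k^2\le n^C4^{-k}$. Put $\mathcal R(a)=\sum_{k\bmod r\notin\mathcal E}T_ka^k$. For $C'$ large, Lemma A.1 then gives

$$\int\mathcal L\,d\nu=T+\int\mathcal R\,d\nu,\qquad E_0T^2\le n^{-2},\tag{A.5}$$

where $T$ collects the terms with $k>K$ and $k\bmod r\in\mathcal E$.

*Unmatched powers.* For a function $F$ on the $r$th roots of unity, let

$$\Gamma F=\sum_{0\le e<r,\ e\notin\mathcal E}\ \frac1r\sum_{\omega^r=1}\omega^{-e}F(\omega).$$

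Then $\Gamma$ annihilates $\omega^e$ for $e\in\mathcal E$, and it maps $\omega\mapsto\mathcal L(\omega a)$ to $\mathcal R(a)$. Fix $a\in(0,1]$ and define

$$\Xi(\omega,z)=\prod_i\Big\{1+\sum_{e=1}^{r-1}(\omega^e-1)\,z^e\,\kappa_{r+e}(as_i)^{r+e}\,\frac{q_{r+e}(Y_i)}{\ell_{as_i}(Y_i)}\Big\}.$$

Because $\omega^r=1$, we have $\Xi(\omega,1)=\mathcal L(\omega a)/\mathcal L(a)$.

The coefficient of $z^e$ in $\Xi$ is a linear combination of powers $\omega^{e'}$, where $e'\le e$ is a sum of excesses. It is therefore annihilated by $\Gamma$ whenever $e<e_*:=\lceil d/(2\beta)\rceil$.

To bound the other coefficients, put $z_0=(a\rho)^{-1}(1+a^{2r}\log n)^{-1/2}\ge2$. Under $E_a$ the factors of $\Xi$ are independent with mean one. On $|z|=z_0$, each has variance at most $C(a\rho)^{2r}(z_0a\rho)^2$, and these variances sum to at most $C$. So $E_a|\Xi|^2\le C$ on that circle, and the coefficient of $z^e$ has $L^2$ norm at most $Cz_0^{-e}$. Summing over $e\ge e_*$,

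$$E_0\frac{\mathcal R(a)^2}{\mathcal L(a)}=E_a\Big(\frac{\mathcal R(a)}{\mathcal L(a)}\Big)^2\le Cz_0^{-2e_*}\le Ch^d\big\{a^2+a^{2r^2}(\log n)^r\big\}.\tag{A.6}$$

The last step uses $1\le e_*\le r$ and $\rho^{2e_*}\le\rho^{d/\beta}\le Ch^d$.

*Conclusion.* Let $\mathcal L_\pm=\int\mathcal L\,d\pi_\pm$, so that $\mathcal L_++\mathcal L_-\ge1+\int\mathcal L\,d|\nu|$. By (A.5), (A.6) and Cauchy–Schwarz, the squared Hellinger distance for the cube is at most

$$E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_++\mathcal L_-}\le2E_0T^2+2\int E_0\frac{\mathcal R^2}{\mathcal L}\,d|\nu|\le\frac2{n^2}+Ch^d\big\{\delta^2+\delta^{2r^2}(\log n)^r\big\}.$$

This is $o(h^d)$, since $\delta\le C(\log n)^{-2/r}$. The $h^{-d}$ cubes are independent given the design, and squared Hellinger distance is subadditive over products. ∎

### A.3 Lower bounds in Theorems 1 and 2

It suffices to realize the priors of Lemma A.2 inside $\mathcal P_N$ or $\mathcal P_S$, up to $o(1)$ in total variation. An estimator whose maximal risk was a small multiple of $\psi_n$ would then distinguish the two priors, which is impossible.

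We use the following observation. Let $0\le s\le\rho$. Suppose that a probability density is within $O(\rho^{4r})$ in $L^1$ of

$$\varphi\Big(1+\sum_{j=1}^{j_0}b_j\frac{\mathrm{He}_j}{j!}\Big),\qquad b_j=\kappa_js^j\,\mathbf 1\{r\le j<2r\}+O(\rho^{2r}),\tag{A.7}$$

with $j_0\ge2r$ fixed. Then its squared Hellinger distance from $\varphi\ell_s$ is $O(\rho^{4r})$. Indeed, it is within $O(\rho^{4r})$ of the density $\varphi(1+\sum b_jq_j)$ in $L^1$, hence also in squared Hellinger distance. The $\chi^2$ divergence of that density from $\varphi\ell_s$ is $O(\rho^{4r})$. By (A.1), this error is negligible over $n$ independent observations.

Let $W=E(U_0)-U_0$. Write $\mathcal T_{s,t}f$ for the density of $t+sW+(1-\kappa_2s^2)^{1/2}V_0$, where $V_0$ is independent of $W$ and has density $f$. This extends to a linear contraction of $L^1$. If $f$ is a polynomial times $\varphi$, then $(s,t)\mapsto\mathcal T_{s,t}f$ is $C^\infty$ into $L^1$ near the origin, because $W$ has all moments. Its Taylor coefficients are again polynomials times $\varphi$.

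*Normal noise.* For $\sigma$ as in (A.4), take $m=\sigma E(U_0)$ and $v=1-\kappa_2\sigma^2$. This path with fixed mean and variance is familiar from the parametric problem (see, e.g., Zhang, 2026). It lies in $\mathcal P_N$ for $c_1$ small. The conditional density of $Y$ is $\mathcal T_{s,0}\varphi$ with $s=\sigma(x)$, and its Fourier transform has the Taylor series in $s$ of

$$e^{-u^2/2}\exp\Big\{\sum_{j\ge r}\kappa_j(isu)^j/j!\Big\}.$$

Expanding to order $4r-1$ gives (A.7). This proves the lower bound in Theorem 1.

*Symmetric noise.* Now $r=3$. Hiding a moment in a rapidly oscillating random mean is an idea used for variances by Wang et al. (2008). Here we also couple that mean to the shape of the noise.

If $d\le4\beta$, put $\zeta\equiv0$. If $d>4\beta$, put

$$\zeta(x)=\sum_{k\in\mathbb Z^d}\varepsilon_k\,\chi(x/w_n-k),\qquad w_n=(n\log n)^{-2/d}.$$

The $\varepsilon_k$ are independent symmetric signs, independent of the $a_Q$. The function $\chi$ is smooth, is supported in $[-1,1]^d$, and satisfies $\sum_k\chi^2(x-k)=1$. In this second case $\zeta(x)$ is bounded, with mean zero and variance one.

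Let $\gamma=(\log n)^{-5}$ and $t(x)=-\kappa_5\sigma(x)^5/(5\gamma)$. Take

$$m=\sigma E(U_0)+t\zeta,\qquad V=(1-\kappa_2\sigma^2)^{1/2}V_0,$$

where $V_0$ given $X=x$ has density $\varphi\,\{1+(\gamma\zeta(x)-\kappa_4\sigma(x)^4)\,q_4\}$.

This density is even and lies between $\varphi/2$ and $2\varphi$. It has variance one, since $q_4$ is orthogonal to $1$ and $y^2$. When $d>4\beta$, the Hölder norm of $t\zeta$ is at most $C\rho^5\gamma^{-1}w_n^{-\beta}$, which tends to zero because $5\beta/(6\beta+d)>2\beta/d$. So every realization belongs to $\mathcal P_S$.

With probability $1-O(n^2w_n^d)\to1$, all design points are more than $2w_n$ apart in supremum norm. On this event the $Y_i$ remain independent, given $\sigma$ and the design, after $\zeta$ is integrated out. Up to a negligible $L^1$ error, each has density

$$E_\zeta\mathcal T_{s,t\zeta}\varphi-\kappa_4s^4E_\zeta\mathcal T_{s,t\zeta}\frac{\varphi\,\mathrm{He}_4}{4!}+\gamma E_\zeta\Big[\zeta\,\mathcal T_{s,t\zeta}\frac{\varphi\,\mathrm{He}_4}{4!}\Big].$$

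Expand to total order 11 in $(s,t\zeta)$. Use $E(W)=E(\zeta)=0$, $(\varphi\,\mathrm{He}_4)'=-\varphi\,\mathrm{He}_5$ and $t^2+\gamma|t|s=O(\rho^6)$. Apart from coefficients of order $\rho^6$:

- the first term is $\varphi(1+\sum_{j=3}^5\kappa_js^j\mathrm{He}_j/j!)$;
- the second is $-\varphi\,\kappa_4s^4\mathrm{He}_4/4!$;
- the third is zero if $d\le4\beta$, and is $\gamma t\,\varphi\,\mathrm{He}_5/4!=-\varphi\,\kappa_5s^5\mathrm{He}_5/5!$ if $d>4\beta$.

Thus (A.7) holds with $(\kappa_3,\kappa_4,\kappa_5)$ replaced by $(\kappa_3,0,\kappa_5)$ if $d\le4\beta$, and by $(\kappa_3,0,0)$ if $d>4\beta$. In both cases $\mathcal E=\{0\}$, and Lemma A.2 gives the lower bound in Theorem 2. ∎

### A.4 Pseudo-observations and a pilot estimator

We prove both upper bounds together. For Theorem 2, set $r=3$, $\mathcal E=\{0\}$ and $J=1$, and use only $j=3$ below.

We need three facts about a nonzero polynomial $P$ of degree less than $\bar\beta$ on a cube of side $t$. Here $\|\cdot\|$ is the supremum norm on that cube.

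- **(P1)** Markov's inequality: $\|\nabla P\|\le C\|P\|/t$.
- **(P2)** There is an integer $D=D(d,\beta)$ such that, if the cube is cut into $D^d$ equal subcubes and one point $x_i$ is chosen in each, then $\|P\|\le2\max_i|P(x_i)|$. This follows from (P1).
- **(P3)** The set where $|P|\le\epsilon\|P\|$ has relative volume at most $C\epsilon^{1/\bar\beta}$ (Brudnyi and Ganzburg, 1973).

Put $\alpha=\min(\beta,1)$. Suppose that $F$ belongs to $2\mathcal H$ and that $|F|\le S$ on $Q$, with $S\ge\rho$. Then

$$|F(x)-F(x')|\le CS(\|x-x'\|/h)^\alpha,\qquad x,x'\in Q.\tag{A.8}$$

For $\beta\le1$ this is immediate. For $\beta>1$, apply (P1) to the Taylor polynomial of $F$, and note that the remainder has gradient $O(h^{\beta-1})$.

**Blocks.** Partition $[0,1]^d$ into dyadic *cells* $A$ of side $\tau$, with centers $x_A$, where $\tau^d\asymp\log n/n$ with a large constant. Then

$$(\tau/h)^d\asymp\rho^{2r},\qquad\tau^\beta\asymp\rho^{2+\eta},\qquad\eta=2r\beta/d-1>0.\tag{A.9}$$

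Cut each cell into $D^d$ equal *tiles*. Let $R=\lceil\log n\rceil$ and $n_1=\lfloor n/2\rfloor$. By Chernoff's bound, with probability $1-O(1/n)$ each cell contains at most $Cn\tau^d$ of the first $n_1$ observations, and each tile contains at least $2R(2r+1)$ of the others. We work on this event.

Using only the tile labels of the second group, form $2R$ disjoint *blocks* in every cell. A block consists of one *anchor* observation $(\xi,Y)$ and $2r$ *stencils*. A stencil has one observation from each tile of the cell.

We condition on $X_1,\dots,X_{n_1}$, on the tile labels and on the anchor positions. The blocks are then independent. Within a block, the stencils are i.i.d. and independent of the anchor's response.

By (P2) and duality, each stencil has weights $w_i$ with $\sum|w_i|\le2$ and $\sum w_iP(X_i)=P(\xi)$ for all $P$ of degree less than $\bar\beta$. Choose those of least Euclidean norm, and set $\hat m_1=\sum w_iY_i$ and $\hat m_2=\sum w_iY_i^2$.

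Define polynomials $\Phi_j$ by

$$\exp\{t(y-m_1)-t^2(m_2-m_1^2)/2\}=\sum_j\Phi_j(y;m_1,m_2)\,t^j/j!.$$

Let $r\le j<2r$ and $\kappa_j\ne0$. Each monomial of $\Phi_j(Y;m_1,m_2)/\kappa_j$ has at most $j$ factors $m_1$ or $m_2$. Replace these factors by $\hat m_1$ or $\hat m_2$ computed from distinct stencils. We call the result $Z_j$, or $Z_j^b(A)$ for block $b$ of cell $A$.

**Lemma A.3.** *We have $E|Z_j|^{10}\le C$, and*

$$|EZ_j-\sigma(\xi)^j|\le C\rho^\eta\max\{\sigma(\xi),\rho\}^j,\qquad|EZ_r-\sigma(\xi)^r|\le C\rho^{r+\eta}.$$

*Proof.* The moment bound holds because the weights and all conditional moments of $Y$ are bounded. The functions $E(Y\mid x)$ and $E(Y^2\mid x)$ lie in a fixed $\beta$-Hölder ball, so $\hat m_1$ and $\hat m_2$ have bias $O(\tau^\beta)$ at $\xi$. By independence, $\kappa_jEZ_j$ is the coefficient of $t^j/j!$ in the formal series

$$\exp\Big\{\epsilon_1t+\epsilon_2t^2/2+\sum_{k\ge r}\kappa_k\sigma(\xi)^kt^k/k!\Big\},\qquad|\epsilon_1|+|\epsilon_2|\le C\rho^{2+\eta}.$$

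Under $\mathcal P_S$ this is still true for $j=3$. Since $j<2r$, the coefficient is $\kappa_j\sigma(\xi)^j$ plus multiples of $\epsilon_1^i\epsilon_2^{i'}\sigma(\xi)^k$. Here $i+2i'+k=j$, $i+i'\ge1$, and either $k=0$ or $k\ge r$. For $j=r$ only $k=0$ occurs. ∎

**Lemma A.4.** *There are a constant $C_0\ge1$ and a nonnegative $\hat\sigma\in\mathcal H$, computed from blocks $R+1,\dots,2R$, such that $\|\hat\sigma-\sigma\|_\infty\le\bar\rho:=C_0\rho$ with probability $1-O(1/n)$.*

*Proof.* Each cube contains $N=R(h/\tau)^d\asymp\rho^{-2r}\log n$ of these blocks, and $N\ge\sqrt n$. For $N$ independent centered variables with bounded tenth moments, the Fuk–Nagaev inequality (Nagaev, 1979) bounds the probability that their sum exceeds $y$ in absolute value by $CNy^{-10}+2e^{-cy^2/N}$. Take $y=C\sqrt{N\log n}$. With probability $1-O(1/n)$, the average of $Z_r-\sigma(\xi)^r$ is at most $C\rho^r$ in absolute value in every cube.

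Fix a countable, uniformly dense subset of the nonnegative functions in $\mathcal H$. Let $\hat\sigma$ be its first member that satisfies the same inequalities with $2C$ in place of $C$, or zero if there is none. On the above event such a member exists. By continuity, every cube then contains a point where

$$|\sigma-\hat\sigma|^r\le|\sigma^r-\hat\sigma^r|\le3C\rho^r.$$

On any cube of side $Dh$ made of $D^d$ cubes $Q$, the function $\sigma-\hat\sigma$ is within $C\rho$ of its Taylor polynomial. Now apply (P2). ∎

From here on we also condition on blocks $R+1,\dots,2R$, and we assume that $\|\hat\sigma-\sigma\|_\infty\le\bar\rho$. For a cube $Q$ put

$$S=\bar\rho+\max_Q\hat\sigma,\qquad\lambda=S/\bar\rho\ge1,$$

so that $\sigma\le S$ on $Q$. For $t\ge1$, the fraction of cells of $Q$ that contain a point where $\hat\sigma\le t\bar\rho$ is at most

$$C(t/\lambda+\tau/h)^{1/\bar\beta}.\tag{A.10}$$

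This is trivial for bounded $\lambda$. For large $\lambda$, the Taylor polynomial $P$ of $\hat\sigma$ has norm between $S/2$ and $2S$ on $Q$. By (P1), $|P|\le CS(t/\lambda+\tau/h)$ on the cells in question, and (P3) applies.

### A.5 Estimation of the powers of $\sigma$

The coefficients in Lemma A.1 may be exponentially large. We therefore need to estimate powers of $\sigma$ at a point with exponentially small bias. Powers of a cube average are not accurate enough, so we combine averages at many scales.

**Lemma A.5.** *Let $K\le R$ and $M$ be positive integers with $2^{-M}\ge\max(\rho^\eta,\tau/h)$. Let $A\subset Q$, $u=\sigma(x_A)/S$ and $\bar e=\max\mathcal E$. Let $1\le k\le K$ be a multiple of $r$ or an element of $\Lambda(r^2,K)$. There is a statistic $\hat u_k$, computed from blocks $1,\dots,R$ of the cells of $Q$, such that*

$$|E\hat u_k-u^k|\le C_1^K2^{-\alpha M/2},\qquad(E\hat u_k^2)^{1/2}\le C_1^K2^{dM}\rho^{-\bar e}.$$

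*The constant $C_1$ does not depend on $K$ or $M$.*

*Proof.* For $0\le l\le M$, let $\bar Z_{j,l}^b$ be the average of $Z_j^b(A')/S^j$ over the cells $A'$ of the dyadic cube of side $2^{-l}h$ that contains $A$. Lemma A.3, (A.8) and (A.9) give

$$|E\bar Z_{j,l}^b-u^j|\le C2^{-\alpha l},\qquad\operatorname{Var}\bar Z_{j,l}^b\le C2^{dl}\rho^{2(r-j)}.$$

With $\bar Z_{j,-1}^b=0$, define

$$G_j^b(z)=\sum_{l=0}^M(\bar Z_{j,l}^b-\bar Z_{j,l-1}^b)\,z^l.$$

Then $|EG_j^b(1)-u^j|\le C2^{-\alpha M}$. Summing geometric series also gives

$$|EG_j^b(z)|\le C\ \text{ for }|z|\le2^{\alpha/2},\qquad(E|G_j^b(z)|^2)^{1/2}\le C\rho^{r-j}\ \text{ for }|z|=2^{-d}.\tag{A.11}$$

Write $k=ri+e$ with $e\in\mathcal E$. Either $e=0$ or $i\ge r>e$. Hence $e=e_1+\dots+e_i$ for some excesses $e_b$, possibly zero. Put

$$G(z)=\prod_{b=1}^iG^b_{r+e_b}(z),$$

and let $\hat u_k$ be the sum of the coefficients of $z^0,\dots,z^M$ in $G$.

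The factors are independent. By Cauchy's formula on the larger circle in (A.11), the coefficient of $z^l$ in $EG$ is at most $C^K2^{-\alpha l/2}$ in modulus. Thus $|E\hat u_k-EG(1)|\le C^{K+1}2^{-\alpha M/2}$. Moreover $|EG(1)-u^k|\le KC^K2^{-\alpha M}$. This proves the first bound.

By Cauchy's formula on the smaller circle, the coefficient of $z^l$ in $G$ has $L^2$ norm at most $C^K\rho^{-e}2^{dl}$. Summing over $l\le M$ proves the second. ∎

### A.6 Upper bounds in Theorems 1 and 2

Let $K=\lfloor c_*\log n\rfloor$ and $M=C_*K$, with constants chosen below, and put $\Delta=\sigma-\hat\sigma$. For each cell we construct an estimator $\hat\Delta_A$ of $\Delta(x_A)$. We call a cube *low* if $\lambda\le\exp(K^{1/3})$ and *high* otherwise.

**Low cubes.** Put $K'=\lfloor K/(1+\log\lambda)\rfloor$. Then $K'\ge K^{2/3}/3$ and $\lambda^{K'}\le e^K$. Let $\hat s=\hat\sigma(x_A)$. We choose a polynomial $\Pi_A$ such that $\Pi_A(u)$ is close to $Su=\sigma(x_A)$.

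(a) If $\hat s\le3r\bar\rho$, then $\sigma(x_A)\le4r\bar\rho$. With $P_{K'}$ from Lemma A.1 for $k_0=r^2$, take

$$\Pi_A(u)=4r\bar\rho\,P_{K'}\big(\lambda u/(4r)\big).$$

The error is at most $C\rho K^{-2J/r}(1+\log\lambda)^2$. By (A.10), these cells form a fraction at most $C\lambda^{-1/\bar\beta}$ of the cube.

(b) If $\hat s>3r\bar\rho$, then $|(Su/\hat s)^r-1|\le1/2$. Take

$$\Pi_A(u)=\hat s\sum_{0\le i\le K'/r}\binom{1/r}{i}\big\{(Su/\hat s)^r-1\big\}^i.$$

The error is at most $2S\,2^{-K'/r}\le\rho K^{-2}$.

Since $(1+\log\lambda)^2\lambda^{-1/\bar\beta}$ is bounded, the approximation error averages to at most $C\rho K^{-2J/r}$ over the cube.

In both cases the absolute values of the coefficients of $\Pi_A$ sum to at most $\rho\,C_2^K$, with $C_2$ independent of $c_*$ and $C_*$. Replace each $u^k$, $k\ge1$, in $\Pi_A(u)-\hat s$ by $\hat u_k$, and call the result $\hat\Delta_A$.

First choose the integer $C_*$ so large that $C_1C_2\,2^{-\alpha C_*/2}\le1/2$. By Lemma A.5, the replacement then adds a bias of at most $\rho2^{-K}$. Next choose $c_*$ so small that the conditions of Lemma A.5 hold and

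$$\operatorname{Var}\hat\Delta_A\le\rho^2(C_1C_2)^{2K}2^{2dM}\rho^{-2\bar e}\le\rho^2h^{-d}n^{-c}.\tag{A.12}$$

This is possible because $2\bar e<d/\beta$, by the definition of $\mathcal E$.

**High cubes.** With $\xi$ the anchor of the first block of $A$, take

$$\hat\Delta_A=\frac{Z_r^1(A)-\hat\sigma(\xi)^r}{r\max\{\hat\sigma(\xi),\bar\rho\}^{r-1}}.$$

These variables are independent, with variance $O(\rho^{2-2r})$. By Lemma A.3 their means are always $O(\rho)$. If $\hat\sigma(\xi)>\lambda^{1/2}\bar\rho$, the binomial formula and (A.8) give

$$|E\hat\Delta_A-\Delta(x_A)|\le C\rho\,\{\lambda^{-1/2}+\rho^\eta+(\tau/h)^\alpha\}.$$

By (A.10), the other cells form a fraction at most $C(\lambda^{-1/2}+\tau/h)^{1/\bar\beta}$ of the cube. Since $\lambda>\exp(K^{1/3})$, the absolute bias averages to $o(\rho K^{-2})$.

Combining the two kinds of cubes,

$$\tau^d\sum_A|E\hat\Delta_A-\Delta(x_A)|\le C\rho K^{-2J/r}\le C\psi_n.\tag{A.13}$$

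**The estimator.** Let $A_i$ be the cell containing $X_i$, and set

$$\hat\theta=\frac1{n_1}\sum_{i\le n_1}\Big\{\Psi(\hat\sigma(X_i))+\Psi'(\hat\sigma(X_i))\,\hat\Delta_{A_i}\Big\}.$$

By Taylor's formula and (A.8),

$$\hat\theta-\frac1{n_1}\sum_{i\le n_1}\Psi(\sigma(X_i))=\sum_Ap_A\{\hat\Delta_A-\Delta(x_A)\}+O\big(\rho^2+\rho(\tau/h)^\alpha\big),$$

where the weights $p_A$ are fixed by the conditioning and satisfy $|p_A|\le C\tau^d$.

By (A.13), the sum has mean $O(\psi_n)$. Different cubes are independent, so by (A.12) the low cubes contribute at most $C\rho^2n^{-c}$ to its variance. The high cubes contribute at most $C\tau^d\rho^{2-2r}\le C\rho^2h^d$. Both contributions are $o(\psi_n^2)$.

Finally, project $\hat\theta$ onto the interval $\Psi([0,L])$, and set $\hat\theta=\Psi(0)$ if the blocks cannot be formed. The exceptional events then add $O(1/n)$ to the risk. The sample average of $\Psi(\sigma(X_i))$ has mean absolute error $O(n^{-1/2})$. Hence $E|\hat\theta-\theta|\le C\psi_n$ uniformly over the class, which completes the proofs of Theorems 1 and 2. ∎
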